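\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\ca}{\mathcal}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1:} #2\par\nopagebreak\smallskip}

\title{A maximal exponential estimate for Ornstein--Uhlenbeck processes and Davie's theorem on Wiener space}
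\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $A\ge0$ be any self-adjoint operator on a separable Hilbert space $H$, let $Z$ be the associated Ornstein--Uhlenbeck process with cylindrical noise, and let $b$ be a bounded Borel function with values in $H$. We show that Davie's exponential estimate for $\int b(t,Z_t+h(t))-b(t,Z_t)\d t$ holds, with an absolute constant, when a supremum over $h$ is placed inside the expectation. The shift ranges over a ball in a Hilbert space of paths whose norm dominates the parabolic energy norm and is compatible with the spectral projections of $A$. The proof rests on a Cameron--Martin entropy bound for anticipating shifts. We deduce existence and path-by-path uniqueness for $\mathrm dX=(-AX+b(t,X))\d t+\mathrm dB$ from each fixed initial condition, together with a dimension-free stability estimate. No compactness or growth condition on $A$ is needed. In particular, Davie's uniqueness theorem holds on every abstract Wiener space, for bounded Borel drifts with values in the Cameron--Martin space.
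\end{abstract}

\section{Introduction}

Throughout, $H$ is a real separable Hilbert space. By means of an orthonormal basis $(e_n)_{n\in\N}$ we regard it as the subspace $\ell^2$ of $E:=\R^\N$. We fix a cylindrical Brownian motion $B$ on $H$, relative to a filtration $(\ca F_t)$ satisfying the usual conditions, and a self-adjoint operator $A\ge0$ on $H$. Nothing else is assumed about $A$: its spectrum may be continuous, and $A=0$ is allowed. The Ornstein--Uhlenbeck process $Z$, which solves $\mathrm dZ=-AZ\d t+\mathrm dB$ with $Z_0=0$, has the coordinates
\[ Z^n_t=\int_0^t\la e^{-(t-s)A}e_n,\mathrm dB_s\ra . \]
Since $\E|Z^n_t-Z^n_s|^2\le2|t-s|$, it has continuous paths in $E$. If $A^{-1}$ is trace-class, then $Z$ is the $H$-valued process studied by Wresch \cite{Wre16}.

Given a bounded Borel function $b\colon[0,T]\times E\to H$ and a path $\varphi\in\ca C([0,T],E)$, such as $\varphi(t)=e^{-tA}x_0$, consider for a fixed $\omega$ the equation
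\begin{equation}\label{EQ}
x(t)=\varphi(t)+\int_0^te^{-(t-s)A}b(s,x(s))\d s+Z_t(\omega),\qquad t\in[0,T].
\end{equation}
\emph{Path-by-path uniqueness} means that for almost every $\omega$ there is at most one solution in $\ca C([0,T],E)$. Competing solutions need not be adapted, so this property is stronger than pathwise uniqueness; see \cite{SW20}. Davie \cite{Dav07} proved it for Brownian motion in $\R^d$. He first obtained a Gaussian bound on $\int b(t,B_t+h)-b(t,B_t)\d t$ for a deterministic shift $h$, and then passed to all shifts by counting lattice points. The article \cite{Wre16} addresses the first step in Hilbert space. Its sequel \cite{Wre17} carries out the second for trace-class $A^{-1}$, where the counting requires, among other things, that the components of the drift satisfy $\|b_n\|_\infty\le\exp(-e^{n^\gamma})$ with $\gamma>6$.

We show that the passage from one shift to a whole ball of shifts costs only an absolute constant. Let $K$ be a separable Hilbert space, and let $\Gamma_t\colon K\to H$, $t\ge0$, be linear maps such that $t\mapsto\Gamma_ty$ is Borel for each $y\in K$. We call $\Gamma$ \emph{admissible} if
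\begin{itemize}
\item[(A1)] $\sup_t|\Gamma_ty|\le|y|$ and $\int_0^\infty|A^{1/2}\Gamma_ty|^2\d t\le|y|^2$ for all $y\in K$;
\item[(A2)] $\Gamma_t\Gamma_s^*$ commutes with the spectral projections of $A$ for all $s,t\ge0$.
\end{itemize}
For $A=0$ this just says that each $\Gamma_t$ is a contraction. For any $A$, the family $\Gamma_t=e^{-tA}$ on $K=H$ is admissible. So is, on $K=H\oplus L^2([0,T],H)$, the family
\begin{equation}\label{CM}
\Gamma_t(h_0,v)=\frac{\mathbf 1_{[0,T]}(t)}{\sqrt{1+T}}\Big(e^{-tA}h_0+\int_0^te^{-(t-s)A}v(s)\d s\Big).
\end{equation}
In both examples $\Gamma_t\Gamma_s^*$ is a function of $A$, and the integral bound in (A1) follows from Minkowski's inequality and
\begin{equation}\label{ENERGY}
\int_0^\infty|A^{1/2}e^{-tA}x|^2\d t\le\tfrac12|x|^2 .
\end{equation}

Our main estimate (Theorem \ref{MAX}) states that there is an absolute constant $\alpha>0$ with
\begin{equation}\label{I1}
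\E\exp\Bigg(\frac{\alpha}{r^2T}\,\sup_{|y|\le r}\bigg|\int_0^Tb(t,Z_t+\Gamma_ty)-b(t,Z_t)\d t\bigg|^2\Bigg)\le2
\end{equation}
for all $r,T>0$, all admissible $\Gamma$ and all Borel functions $b$ with $\|b\|_\infty\le1$. We derive it from a bound on relative entropies (Theorem \ref{ENT}): for every $\tau>0$ and \emph{every} $K$-valued random variable $y$,
\begin{equation}\label{I2}
\int_\tau^{2\tau}\Ent\big(\Law(Z_t+\Gamma_ty)\,\big|\,\Law(Z_t)\big)\d t\le676\,\E|y|^2 .
\end{equation}
For deterministic $y$ this follows from the Cameron--Martin formula. Here $y$ may depend on the whole path of $Z$, and none of the differentiability used in anticipating Girsanov theorems \cite{UZ00} is assumed. The integration in time is essential. At a given time, an arbitrarily small anticipating shift can round a coordinate of $Z$ to a lattice and so make the entropy infinite.

From \eqref{I1} we obtain that \eqref{EQ} almost surely has exactly one solution, for every $A\ge0$, every $\varphi$ and every bounded Borel $b$ (Theorem \ref{DAVIE}). The exceptional set may depend on $\varphi$ and $b$. The solution is stable under anticipating perturbations of the initial value and of the forcing, with constants that depend only on $T$ and $\|b\|_\infty$. In $\R^d$ these constants are therefore independent of $d$. The case $A=0$, where neither the linear part nor the range of $b$ provides any compactness, is Davie's theorem on an abstract Wiener space (Corollary \ref{WIENER}).

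In finite dimensions Davie's theorem has been reproved and extended by means of stochastic flows \cite{Sha16,ALL23,BLM26} and of nonlinear Young integrals \cite{CG16}. In infinite dimensions, besides \cite{Wre17}, path-by-path uniqueness is known for the one-dimensional stochastic heat equation with a bounded drift acting pointwise \cite{BM19}. For general bounded Borel drifts, Da Prato, Flandoli, Priola and R\"ockner \cite{DFPR13} proved pathwise uniqueness for almost every initial condition when $A^{-1+\delta}$ is trace-class for some $\delta\in\,]0,1[$. Recent results on pathwise uniqueness for H\"older drifts are in \cite{ABGS25,ABOS25}. We know of no earlier version of \eqref{I1} or \eqref{I2}.

To prove \eqref{I2} we bound a supremum over $y$ by the logarithm of a Gaussian exponential moment, as in the PAC-Bayesian method \cite{Cat07}. We then integrate out the time frequencies of $Z$, one dyadic block after another. Done directly, this would incur the cost $|y|^2$ once for every block. A rotation of two independent Gaussians, as in \cite{Lie90}, carries the bound from each block to the next, so that the cost is paid only once. The argument was suggested by the capacity region of the Gaussian broadcast channel \cite{Ber74}, in which receivers with different noise levels have to share one power budget. Section 2 contains the estimates and Section 3 their application to \eqref{EQ}.

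\section{Maximal exponential estimate}

We begin in $\R^d$ and on the time interval $[1,2]$. Integrals without limits are taken over this interval. Let $\ca R$ be the class of Borel functions $f\colon[1,2]\times\R^d\to\R$ that are twice continuously differentiable in $x$, with $f$, $\nabla f$ and $\nabla^2f$ bounded. For a bounded Borel family $q=(q(t))$ of non-negative symmetric matrices we set
\[ P_qf(t,x):=\E f(t,x+q(t)^{1/2}g), \]
where $g$ is a standard Gaussian vector. Then $P_qP_{q'}=P_{q+q'}$, and $\log P_qe^f\in\ca R$ whenever $f\in\ca R$.

By a \emph{Gaussian process} we mean a jointly measurable version of $\xi_t=\sum_ig_ia_i(t)$, where the $g_i$ are independent standard normal variables and the Borel functions $a_i\colon[1,2]\to\R^d$ satisfy $\sup_t\sum_i|a_i(t)|^2<\infty$. Its \emph{variance} is the family of matrices $\E\,\xi_t\otimes\xi_t$.

Part (a) of the next lemma is a version of the decoupling inequality of \cite{KLS82}; see also \cite{CDP15}. Part (b) is Borell's reverse hypercontractivity.

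\begin{lem}\label{GAUSS}
Let $f\in\ca R$ and let $\xi$ be a Gaussian process with variance $q$.
\begin{itemize}
\item[(a)] Suppose that $\eps>0$ and $\Var\int\la\phi,\xi\ra\d t\le\eps\int\la q\phi,\phi\ra\d t$ for all $\phi\in L^2([1,2],\R^d)$. Then
\[ \log\E\exp\int f(t,\xi_t)\d t\le\frac1\eps\int\log P_qe^{\eps f}(t,0)\d t . \]
\item[(b)] If $0\le u\le q/2$, then $2\log P_qe^{f/2}\le P_u\log P_{q-u}e^f$.
\item[(c)] We have
\[ \E\exp\Big(2\int P_qf(t,\xi_t)\d t\Big)\le\Big(\E\exp\int f(t,\sqrt2\,\xi_t)\d t\Big)^2 . \]
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $\beta_i$ be independent Brownian motions. For $s\in[0,1]$ put $\xi_t(s):=\sum_i\beta_i(s)a_i(t)$ and $U(s,t,x):=\eps^{-1}\log P_{(1-s)q}e^{\eps f}(t,x)$. Then
\[ \partial_sU+\tfrac12\operatorname{tr}(q\nabla^2U)=-\tfrac\eps2\la q\nabla U,\nabla U\ra , \]
and $\phi_s(t):=\nabla U(s,t,\xi_t(s))$ is bounded. It\^o's formula in $s$ and the stochastic Fubini theorem give
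\[ \int f(t,\xi_t(1))\d t=\int U(0,t,0)\d t+Y_1-\frac\eps2\int_0^1\!\!\int\la q\phi_s,\phi_s\ra\d t\d s , \]
where $Y$ is the martingale with $Y_0=0$ and $\mathrm dY_s=\sum_i\big(\int\la\phi_s,a_i\ra\d t\big)\d\beta_i(s)$. By the hypothesis, the last two terms together are at most $Y_1-\frac12\la Y\ra_1$. The exponential of this quantity has mean one.

(b) Let $g,g'$ be independent standard Gaussian vectors, and let $\E'$ integrate over $g'$. The case of the exponents $1/2$ and $0$ in Borell's inequality \cite{Bor82} states that
\[ 2\log\E\,\psi(g)^{1/2}\le\E\log\E'\psi\big((g+g')/\sqrt2\big) \]
for positive $\psi$ with $\log\psi$ bounded. Hence $2\log P_qe^{f/2}\le P_{q/2}\log P_{q/2}e^f$. Write the outer operator as $P_uP_{q/2-u}$ and move $P_{q/2-u}$ inside the logarithm by Jensen's inequality.

(c) If $\xi'$ is an independent copy of $\xi$, then
\[ 2P_qf(t,\xi_t)=\E'\big[f(t,\xi_t+\xi'_t)+f(t,\xi_t-\xi'_t)\big]. \]
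Apply Jensen's inequality to $\E'$, and use that $\xi+\xi'$ and $\xi-\xi'$ are independent copies of $\sqrt2\,\xi$.
\end{proof}

We first prove the entropy bound, in dual form, for a random Fourier series. Let $L$ be the projection onto the first $d$ coordinates, and let $L^*\colon\R^d\to H$ be the inclusion. For $j\ge0$ put
\[ \eps_j:=2^{-j},\qquad\Pi_j:=\mathbf 1_{[0,2^j]}(A),\qquad c_j:=\eps_jL\Pi_jL^* , \]
and let $\Pi_{-1}:=0$. Take independent centred Gaussian vectors $g_k,g_k'$ in $\R^d$, $k\ge1$, with covariance $L\Pi_jL^*$ for $2^j\le k<2^{j+1}$. Define
\[ \zeta^j_t:=\eps_j\sum_{2^j\le k<2^{j+1}}\big(g_k\cos2\pi kt+g_k'\sin2\pi kt\big),\qquad S:=\sum_{j\ge0}\zeta^j . \]
The process $\zeta^j$ has variance $c_j$. For $\phi\in L^2([1,2],\R^d)$ write $\psi:=L^*\phi$ and $\hat\psi(k):=\int\psi(t)e^{-2\pi ikt}\d t$. Since $\psi$ is real, Parseval's identity gives
\begin{equation}\label{VARZETA}
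\Var\int\la\phi,\zeta^j\ra\d t=\eps_j^2\sum_{2^j\le k<2^{j+1}}|\Pi_j\hat\psi(k)|^2\le\frac{\eps_j}2\int\la c_j\phi,\phi\ra\d t .
\end{equation}

\begin{pro}\label{CORE}
For every admissible $\Gamma$ and every $f\in\ca R$,
\[ \E\sup_{y\in K}\Big(\int f(t,S_t+L\Gamma_ty)\d t-4|y|^2\Big)\le\int\log\E e^{f(t,S_t)}\d t . \]
\end{pro}

\begin{proof}\leavevmode

\step1{An auxiliary noise.}
Let $(\kappa_i)$ be an orthonormal basis of $K$. Let $G=(G_i)$ be a sequence of independent standard normal variables, independent of the $\zeta^j$. For an orthogonal projection $\Pi$ on $H$ we write $L\Pi\Gamma_tG:=\sum_iG_i\,L\Pi\Gamma_t\kappa_i$. This is a Gaussian process, because $\sum_i|L\Pi\Gamma_t\kappa_i|^2\le d$. Set $N^{-1}:=0$ and, for $j\ge0$,
\[ N^j:=\tfrac12\sqrt{\eps_j}\,L\Pi_j\Gamma G,\qquad\xi^j:=\zeta^j+\tfrac12\sqrt{\eps_j}\,L(\Pi_j-\Pi_{j-1})\Gamma G . \]
Then
\begin{equation}\label{SPLIT}
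\zeta^j+N^j=\xi^j+N^{j-1}/\sqrt2 .
\end{equation}
By (A2) we have $(\Pi_j-\Pi_{j-1})\Gamma_t\Gamma_s^*\Pi_{j-1}=0$, so the two processes on the right are independent.

Let $s_j$ be the variance of $N^j$, let $q_j$ be that of $\xi^j$, and let $u_j:=s_{j-1}/2$ be that of $N^{j-1}/\sqrt2$. From $\|\Gamma_t\|\le1$ and \eqref{SPLIT} we obtain
\begin{equation}\label{BOOK}
u_j\le c_j/4\le q_j/4,\qquad q_j-u_j=c_j+s_j-s_{j-1} .
\end{equation}

Condition (A1) implies
\[ \int|(\Pi_j-\Pi_{j-1})\Gamma_ty|^2\d t\le2\eps_j|y|^2 . \]
Indeed, for $j=0$ this follows from the first bound in (A1). For $j\ge1$ it follows from the second, as $A\ge2^{j-1}$ on the range of $\Pi_j-\Pi_{j-1}$. By duality,
\[ \Var\int\la\phi,\xi^j-\zeta^j\ra\d t=\frac{\eps_j}4\Big|\int\Gamma_t^*(\Pi_j-\Pi_{j-1})L^*\phi\d t\Big|^2\le\frac{\eps_j}2\int\la c_j\phi,\phi\ra\d t . \]
Adding \eqref{VARZETA}, we see that $\xi^j$ satisfies the hypothesis of Lemma \ref{GAUSS}(a) with $\eps=\eps_j$.

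\step2{From one scale to the next.}
Fix $J\in\N$. Define $f_J:=f$ and $f_{j-1}:=\log P_{q_j-u_j}e^{f_j}$ for $j=J,\dots,0$. For a Borel path $x$ in $\R^d$ and $-1\le j\le J$ set
\[ \Psi_j(x):=\frac1{m_j}\log\E_G\exp\Big(m_j\int f_j(t,x_t+N^j_t)\d t\Big),\qquad m_j:=2^{j-1} , \]
where $\E_G$ integrates over $G$ only. Let $0\le j\le J$. Note that $m_j\eps_j=1/2$ and $m_j=2m_{j-1}$. With $\tilde x:=x+N^{j-1}/\sqrt2$ we have
\begin{align*}
\E\,\Psi_j(x+\zeta^j)
&\le\frac1{m_j}\log\E\exp\Big(m_j\int f_j(t,\tilde x_t+\xi^j_t)\d t\Big)\\
&\le\frac1{m_j}\log\E\exp\Big(m_j\int2\log P_{q_j}e^{f_j/2}(t,\tilde x_t)\d t\Big)\\
&\le\frac1{2m_{j-1}}\log\E\exp\Big(2m_{j-1}\int P_{u_j}f_{j-1}(t,\tilde x_t)\d t\Big)\\
&\le\Psi_{j-1}(x).
\end{align*}
The first line is Jensen's inequality together with \eqref{SPLIT}. The second is Lemma \ref{GAUSS}(a) for $\xi^j$, conditionally on $N^{j-1}$. The third is Lemma \ref{GAUSS}(b), and the fourth is Lemma \ref{GAUSS}(c) for the process $N^{j-1}/\sqrt2$.

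The $\zeta^j$ are independent, so we can iterate. By \eqref{BOOK}, the sum of the matrices $q_j-u_j$ equals $c_0+\dots+c_J+s_J$. With $S^J:=\zeta^0+\dots+\zeta^J$ this gives
\begin{equation}\label{UPPER}
\E\,\Psi_J(S^J)\le\Psi_{-1}(0)=\int f_{-1}(t,0)\d t=\int\log\E e^{f(t,S^J_t+N^J_t)}\d t .
\end{equation}

\step3{The supremum.}
For a bounded measurable function $U$ and $z\in K$, the Cameron--Martin formula and Jensen's inequality give $\log\E e^{U(G)}\ge\E U(G+z)-|z|^2/2$. We take $z=2\eps_J^{-1/2}y$, for which $|z|^2/(2m_J)=4|y|^2$. Thus, for every path $x$,
\begin{equation}\label{LOWER}
\Psi_J(x)\ge\sup_{y\in K}\Big(\E_G\int f(t,x_t+N^J_t+L\Pi_J\Gamma_ty)\d t-4|y|^2\Big).
\end{equation}
This supremum and the one in the assertion may both be restricted to $|y|^2\le\|f\|_\infty$. As $J\to\infty$ we have $\E\int|S-S^J|+|N^J|\d t\to0$. Moreover $L(1-\Pi_J)\to0$ in operator norm, since $L$ has finite rank. As $f$ is Lipschitz in $x$, the assertion follows from \eqref{UPPER} and \eqref{LOWER} in the limit.
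\end{proof}

The Ornstein--Uhlenbeck process contains a multiple of $S$ as an independent summand.

\begin{lem}\label{DOM}
There is a centred Gaussian random element $R$ of $L^2([1,2],\R^d)$, independent of $S$, such that $S/13+R$ has the same law as $(LZ_t)_{t\in[1,2]}$.
\end{lem}

\begin{proof}
It suffices to show that the covariance operator of $S$ is at most $13^2$ times that of $LZ$. Let $\phi$ and $\psi=L^*\phi$ be as in \eqref{VARZETA}, and set $v(s):=\int_{s\vee1}^2e^{-(t-s)A}\psi(t)\d t$ for $s\in[0,2]$. Then
\[ \Var\int\la\phi,LZ\ra\d t=\int_0^2|v(s)|^2\d s . \]
On $[1,2]$ we have $\Pi_j\psi=A\Pi_jv-(\Pi_jv)'$ and $v(2)=0$. Integration by parts yields
\[ \Pi_j\hat\psi(k)=(A-2\pi ik)\Pi_j\hat v(k)+\Pi_jv(1). \]
For $1\le k<2^{j+1}$ we have $\eps_j^2\|(A-2\pi ik)\Pi_j\|^2\le1+16\pi^2\le159$. Hence the identity in \eqref{VARZETA} gives
\[ \Var\int\la\phi,S\ra\d t\le2\cdot159\sum_{k\ge1}|\hat v(k)|^2+2\sum_{j\ge0}\eps_j|\Pi_jv(1)|^2 . \]
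The first term is at most $159\int_1^2|v|^2\d s$. By the spectral theorem,
\[ \sum_{j\ge0}\eps_j\Pi_j\le2(1\vee A)^{-1}\le5\int_0^1e^{-2sA}\d s . \]
Since $v(s)=e^{-(1-s)A}v(1)$ on $[0,1]$, the second term is at most $10\int_0^1|v|^2\d s$.
\end{proof}

\begin{thm}\label{ENT}
Let $\Gamma$ be admissible, let $\tau>0$, and let $y$ be any $K$-valued random variable. Then every bounded Borel function $f\colon[\tau,2\tau]\times E\to\R$ satisfies
\begin{equation}\label{DUAL}
\E\int_\tau^{2\tau}f(t,Z_t+\Gamma_ty)\d t\le676\,\E|y|^2+\int_\tau^{2\tau}\log\E e^{f(t,Z_t)}\d t .
\end{equation}
Consequently the entropy bound \eqref{I2} holds.
\end{thm}

\begin{proof}
The process $\tau^{-1/2}Z_{\tau t}$ is the Ornstein--Uhlenbeck process of $\tau A$, and $(\Gamma_{\tau t})_{t\ge0}$ is admissible for $\tau A$. After replacing $y$ by $\tau^{-1/2}y$ we may therefore assume $\tau=1$. We may also assume $\E|y|^2<\infty$.

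\step1{Smooth cylindrical functions.}
Let $f(t,x)=\tilde f(t,Lx)$ with $\tilde f\in\ca R$. Conditionally on the process $R$ of Lemma \ref{DOM}, apply Proposition \ref{CORE} to $(t,x)\mapsto\tilde f(t,x/13+R_t)$. Then average over $R$, using Jensen's inequality on the right-hand side. Since $4\cdot13^2=676$, we get
\[ \E\sup_{z\in K}\Big(\int f(t,Z_t+\Gamma_tz)\d t-676|z|^2\Big)\le\int\log\E e^{f(t,Z_t)}\d t . \]
The choice $z=y(\omega)$ gives \eqref{DUAL}.

\step2{Borel functions.}
For fixed $y$, the set of functions satisfying \eqref{DUAL} is closed under bounded pointwise convergence. The functions of Step 1, with $d$ arbitrary, form an algebra that contains the constants and generates the Borel $\sigma$-algebra of $[1,2]\times E$. The closure of such an algebra under bounded pointwise convergence consists of all bounded Borel functions. This proves \eqref{DUAL}.

Finally, $\int\log\E e^{f(t,Z_t)}\d t\le\log\int\E e^{f(t,Z_t)}\d t$. By the variational formula for relative entropy, the entropy of $\mathrm dt\,\Law(Z_t+\Gamma_ty)$ with respect to $\mathrm dt\,\Law(Z_t)$ is thus at most $676\,\E|y|^2$. By the chain rule, this entropy is the left-hand side of \eqref{I2}.
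\end{proof}

We shall use the following fact about suprema \cite[Propositions 7.47 and 7.50]{BS78}. If $F$ is a bounded Borel function on a product of two Polish spaces, then $z\mapsto\sup_yF(z,y)$ is universally measurable. Moreover, for each $\eta>0$ the supremum is attained up to $\eta$ by a universally measurable function $y(z)$.

\begin{thm}\label{MAX}
There is an absolute constant $\alpha\in\,]0,1]$ with the following property. Let $\Gamma$ be admissible, let $b\colon[0,\infty[\,\times E\to H$ be Borel with $\|b\|_\infty\le1$, and let $r>0$. Set
\[ M(s,t):=\sup_{|y|\le r}\bigg|\int_s^tb(u,Z_u+\Gamma_uy)-b(u,Z_u)\d u\bigg| . \]
Then, for all $0\le s<t$,
\[ \E\bigg[\exp\frac{\alpha M(s,t)^2}{r^2(t-s)}\,\bigg|\,\ca F_s\bigg]\le2 . \]
\end{thm}

\begin{proof}
In the first two steps $b$ is real-valued.

\step1{The first moment.}
Let $y$ be a random variable with $|y|\le r$, and let $\theta>0$. We apply \eqref{DUAL} to $f=\theta b$ and use Hoeffding's bound $\log\E e^{\theta b(u,Z_u)}\le\theta\,\E b(u,Z_u)+\theta^2/2$. This gives
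\[ \E\int_\tau^{2\tau}b(u,Z_u+\Gamma_uy)-b(u,Z_u)\d u\le\inf_{\theta>0}\Big(\frac{676r^2}\theta+\frac{\theta\tau}2\Big)\le37r\sqrt\tau . \]
Summing over $\tau=2^{-i}t$, $i\ge1$, we bound the mean of the integral over $[0,t]$ by $90r\sqrt t$. We may take for $y$ an almost maximizer, so the same bound holds for the mean of the supremum over $|y|\le r$. This supremum is non-negative, and so is the one for $-b$. Hence $\E M(0,t)\le180r\sqrt t$.

The process $Z_{s+\cdot}$ is the sum of an $\ca F_s$-measurable path and a copy of $Z$ that is independent of $\ca F_s$. The former can be absorbed into $b$, and $\Gamma_{s+\cdot}$ is admissible. Therefore
\begin{equation}\label{BMO}
\E[M(s,t)\mid\ca F_s]\le180r\sqrt{t-s} .
\end{equation}

\step2{Gaussian tails.}
We use a John--Nirenberg argument, as L\^e \cite{Le22} does for Davie's estimate. The function $M$ is a continuous pseudometric on the time axis, and $M(s,t)$ is $\ca F_{s\vee t}$-measurable. Fix $s<t$ and put $a:=180r\sqrt{t-s}$. Approximating stopping times from above by finitely-valued ones, we extend \eqref{BMO} to $\E[M(\sigma,t)\mid\ca F_\sigma]\le a$ for all stopping times $\sigma$ with values in $[s,t]$. By the triangle inequality, $\E[M(\sigma,\sigma')\mid\ca F_\sigma]\le2a$ for any two such times $\sigma\le\sigma'$.

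Let $\sigma_0:=s$ and $\sigma_{i+1}:=t\wedge\inf\{u\ge\sigma_i:M(\sigma_i,u)\ge4a\}$. Markov's inequality gives $\P[\sigma_{i+1}<t\mid\ca F_{\sigma_i}]\le\frac12\mathbf 1_{\{\sigma_i<t\}}$. It follows that
\[ \P[M(s,t)>4an\mid\ca F_s]\le\P[\sigma_n<t\mid\ca F_s]\le2^{-n},\qquad n\in\N , \]
and so $\E[e^{M(s,t)/(16a)}\mid\ca F_s]\le\sum_{n\ge1}2^{-n}e^{n/4}\le2$.

Now divide $[s,t]$ into $n$ equal parts and apply this bound to each of them, with $a/\sqrt n$ in place of $a$. Successive conditioning gives $\E[e^{\sqrt nM(s,t)/(16a)}\mid\ca F_s]\le2^n$. Hence $D:=M(s,t)^2/(32a)^2$ satisfies $\P[D>n\mid\ca F_s]\le2^ne^{-2n}\le e^{-n}$ for all $n\in\N$. Consequently
\[ \E[e^{D/4}\mid\ca F_s]\le\tfrac43e^{1/4}\le2 . \]

\step3{Values in $H$.}
By monotone convergence we may assume that $b$ takes values in the span of $e_1,\dots,e_m$. We argue as in the proof of the little Grothendieck inequality; see \cite{Pis12}. Let $\nu$ be the standard Gaussian measure on $\R^m$, and put $b_\theta:=|b|\sgn\la\theta,b\ra$ for $\theta\in\R^m$. Then $|b_\theta|\le1$ and
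\[ b=\sqrt{\pi/2}\int_{\R^m}b_\theta\,\theta\,\nu(\mathrm d\theta). \]
Let $M_\theta$ be the supremum associated with $b_\theta$. Bessel's inequality in $L^2(\nu)$ gives
\[ M(s,t)^2\le\frac\pi2\int_{\R^m}M_\theta(s,t)^2\,\nu(\mathrm d\theta). \]
The assertion now follows from Step 2 and Jensen's inequality.
\end{proof}

\begin{rem}
The integral condition in (A1) cannot be dropped, even for a single shift. Suppose that $Ae_n=\lambda_ne_n$ with $\lambda_n\to\infty$, and take $b(x)=\sgn(x_n)e_1$ and $h=\lambda_n^{-1/2}e_n$. Since $\Var Z^n_t\le1/(2\lambda_n)$, the mean of $\int_0^1b(Z_t+h)-b(Z_t)\d t$ has norm at least $4/5$, whereas $|h|\to0$. With $b$ multiplied by a fixed constant, the same example shows that the bound in terms of $\|h\|_\infty$ alone in \cite[Theorem 2.3]{Wre16} needs a correction. No result of \cite{Wre16} or \cite{Wre17} is used here.
\end{rem}

The entropy bound also shows that, along $Z$, Borel functions behave like continuous functions of finitely many coordinates.

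\begin{cor}\label{COMPACT}
Let $\Gamma$ be admissible and let $b\colon[0,T]\times E\to H$ be bounded and Borel. Almost surely, the map
\[ K\to L^2([0,T],H),\qquad y\mapsto b(\cdot,Z+\Gamma y), \]
sends weakly convergent sequences to norm convergent ones. If $b(t,Z_t)=0$ for $\mathrm dt\otimes\P$-almost all $(t,\omega)$, then almost surely this map vanishes identically.
\end{cor}

\begin{proof}
Choose uniformly bounded continuous functions $b^m$, each depending on $t$ and finitely many coordinates, such that $b^m(t,Z_t)\to b(t,Z_t)$ in $\mathrm dt\otimes\P$-measure. For the second assertion take $b^m=0$. Applying \eqref{DUAL} to $f=\theta|b-b^m|^2$ and to almost maximizers $y$, we find
\[ \limsup_{m\to\infty}\E\sup_{|y|\le r}\int_\tau^{2\tau}|b-b^m|^2(t,Z_t+\Gamma_ty)\d t\le\frac{676r^2}\theta \]
for all $r,\theta>0$ and $\tau\le T/2$. Let $\theta\to\infty$. As the integrands are uniformly bounded, the limit is also zero with $[0,T]$ in place of $[\tau,2\tau]$. Along a subsequence, the maps associated with $b^m$ therefore converge almost surely to the map associated with $b$, uniformly on every ball. Each of them has the stated continuity, by dominated convergence.
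\end{proof}

\section{A path-by-path uniqueness result}

After a change of measure, the difference of two solutions of \eqref{EQ} solves an equation of the form
\begin{equation}\label{DIFF}
h(t)=e^{-(t-s)A}h(s)+\int_s^te^{-(t-u)A}\big(b(u,Z_u+h(u))-b(u,Z_u)+v(u)\big)\d u
\end{equation}
with $v=0$. We keep the forcing $v$ in order to obtain stability as well. The idea is to write $h=\Gamma y$, where $y$ lists the dyadic increments of $h$, and to bound these increments by Theorem \ref{MAX}. As in \cite{Dav07}, the outcome is that a solution of size $\eps$ needs time at least of order $1/\log(1/\eps)$ to double.

\begin{pro}\label{SHORT}
There are absolute constants $T_0,C_0>0$ with the following property. Let $b\colon[0,\infty[\,\times E\to H$ be Borel with $\|b\|_\infty\le1$, and let $s\ge0$ and $\eps>0$. Outside an event of probability at most $C_0\eps$, the bound
\[ \sup_{t\in[s,s+T_0]}|h(t)|\le8\sqrt\eps \]
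holds simultaneously for all $h\in\ca C([s,s+T_0],H)$ and $v\in L^2([s,s+T_0],H)$ that satisfy \eqref{DIFF}, $|h(s)|\le\eps$ and $\|v\|_{L^2}\le\eps$.
\end{pro}

\begin{proof}
It is enough to prove the bound $4\sqrt\eps$ for $\eps=2^{-k}$ with $k\ge4$ even. Indeed, any $\eps\le1/16$ can be rounded up to such a number at the cost of a factor of at most $4$, and for larger $\eps$ there is nothing to prove once $C_0\ge16$. With $\alpha$ from Theorem \ref{MAX}, put
\[ c:=\sqrt{\alpha/800},\qquad T_0:=c^2/2,\qquad\delta:=c^2/k^2 . \]
We divide $[s,s+T_0[$ into $k/2$ \emph{blocks}, each consisting of $k$ consecutive \emph{cells} of length $\delta$.

\step1{An admissible family on each cell.}
Let $I=[a,a+\delta[$ be a cell. For $\ell\ge0$ let $\ca D_\ell$ be its partition into $2^\ell$ equal intervals $J=[J_-,J_+[$. For $J\in\ca D_\ell$ with $\ell\ge1$, let $J'$ be the right half of the parent of $J$ if $J$ is the left half, and let $J':=\emptyset$ otherwise. The weights
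\[ w_\ell:=k^{-1}2^{-(\ell-2k)^+/2},\qquad\ell\ge1, \]
have sum at most $3$. Let $K$ be the Hilbert space of square-summable families $y=(y_0,(y_J))$ in $H$, where $J$ runs through $\bigcup_{\ell\ge1}\ca D_\ell$. For $t\in I$ define
\[ \Gamma^I_ty:=\frac12\Big(e^{-(t-a)A}y_0+\sum_{\ell\ge1}\sqrt{w_\ell}\sum_{J\in\ca D_\ell}\mathbf 1_{J'}(t)\,e^{-(t-J_+)A}y_J\Big), \]
and let $\Gamma^I_t:=0$ for $t\notin I$. For each $\ell$ the sets $J'$ are disjoint. By \eqref{ENERGY}, both $\sup_t|\Gamma^I_ty|$ and $\|A^{1/2}\Gamma^Iy\|_{L^2}$ are therefore bounded by
\[ \frac12\Big(|y_0|+\sum_{\ell\ge1}\sqrt{w_\ell}\Big(\sum_{J\in\ca D_\ell}|y_J|^2\Big)^{1/2}\Big)\le|y| . \]
Moreover $\Gamma^I_t(\Gamma^I_u)^*$ is a function of $A$. Thus $\Gamma^I$ is admissible.

\step2{The exceptional event.}
For $J\in\ca D_\ell$, $\ell\ge0$, and $r\in\{1,2^{-1},\dots,2^{-k}\}$ set
\[ M_{J,r}:=\frac1{r\sqrt{|J|}}\sup_{|y|\le r}\bigg|\int_Je^{-(J_+-t)A}\big(b(t,Z_t+\Gamma^I_ty)-b(t,Z_t)\big)\d t\bigg| . \]
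For any $n$ disjoint intervals $J$ of this kind, possibly from different cells, Theorem \ref{MAX} and successive conditioning give $\E\exp(\alpha\sum_JM_{J,r}^2)\le2^n$. Hence $\alpha\sum_JM_{J,r}^2\le n+k$ with probability at least $1-e^{-k}$.

We require this inequality, for every $r$, for the partitions $\ca D_1,\dots,\ca D_{2k}$ of every cell and for the $k$ cells of every block. These are at most $2k^4$ conditions. They all hold outside an event of probability at most $2k^4e^{-k}$, which is bounded by an absolute constant times $\eps$. From now on we work outside this event. Then, for every $r$, every cell and every block,
\begin{equation}\label{GOOD}
\sum_{\ell=1}^{2k}\sum_{J\in\ca D_\ell}|J|\,M_{J,r}^2\le\frac{3k\delta}\alpha,\qquad\sum_{I\text{ in the block}}M_{I,r}\le k\sqrt{2/\alpha} .
\end{equation}

\step3{The solution on one cell.}
Let $h$ and $v$ be as in the assertion. By \eqref{DIFF} we have $h(J_+)-e^{-|J|A}h(J_-)=D_J+V_J$, where
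\[ D_J:=\int_Je^{-(J_+-t)A}\big(b(t,Z_t+h(t))-b(t,Z_t)\big)\d t,\qquad V_J:=\int_Je^{-(J_+-t)A}v(t)\d t . \]
Define $y_0:=2h(a)$ and $y_J:=2w_\ell^{-1/2}(D_J+V_J)$ for $J\in\ca D_\ell$. The elementary bounds
\[ \sum_{J\in\ca D_\ell}|D_J|^2\le4\delta^22^{-\ell},\qquad\sum_{J\in\ca D_\ell}|V_J|^2\le\delta2^{-\ell}\eps^2 \]
show that $y\in K$ and
\begin{equation}\label{CRUDE}
|y|^2\le4|h(a)|^2+120c^2 .
\end{equation}
If we use the bound on $D_J$ only for $\ell>2k$, and recall that $2^{-2k}=\eps^2$, we obtain instead
\begin{equation}\label{FINE}
|y|^2\le4|h(a)|^2+8k\sum_{\ell=1}^{2k}\sum_{J\in\ca D_\ell}|D_J|^2+120c^2\eps^2 .
\end{equation}

For $t\in I$ let $t_\ell$ be the left endpoint of the interval of $\ca D_\ell$ containing $t$. The sum defining $\Gamma^I_ty$, truncated at level $\ell$, telescopes to $e^{-(t-t_\ell)A}h(t_\ell)$. Since $h$ is continuous, it follows that $h(t)=\Gamma^I_ty$ on $I$. In particular,
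\begin{equation}\label{INCR}
|y|\le r\quad\text{implies}\quad|D_J|\le r\sqrt{|J|}\,M_{J,r} .
\end{equation}

Let $\rho\in[\eps,1/8]$ be a power of $2$. We claim that
\begin{equation}\label{CLAIM}
|h(a)|\le2\rho\quad\text{implies}\quad\sup_{t\in I}|h(t)|\le|y|\le8\rho .
\end{equation}
By \eqref{CRUDE} we have $|y|\le1$. Suppose that $|y|\le r$, where $r\in[16\rho,1]$ is a power of $2$. Then \eqref{FINE}, \eqref{INCR} and \eqref{GOOD} give
\[ |y|^2\le r^2\Big(\frac1{16}+\frac{24c^2}\alpha+120c^2\Big)\le\frac{r^2}4 . \]
Starting from $r=1$, we can thus halve $r$ until it equals $8\rho$. This proves \eqref{CLAIM}.

\step4{The solution on one block.}
Suppose that $|h|\le\rho$ at the left endpoint of a block, with $\rho$ as above. For each cell $I=[a,a+\delta[$ of the block with $|h(a)|\le2\rho$, we get from \eqref{CLAIM} and \eqref{INCR} that
\[ |h(a+\delta)|\le|h(a)|+8\rho\sqrt\delta\,M_{I,8\rho}+\int_I|v|\d t . \]
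By \eqref{GOOD}, the last two terms, summed over all cells of the block, are at most
\[ 8\rho c\sqrt{2/\alpha}+\sqrt{k\delta}\,\eps\le\big(\tfrac25+c\big)\rho\le\rho . \]
By induction, $|h|\le2\rho$ at the endpoints of all cells of the block. By \eqref{CLAIM}, $|h|\le8\rho$ throughout the block.

We apply this to the successive blocks with $\rho=\eps,2\eps,\dots,2^{k/2-1}\eps$. The last of these values is $\sqrt\eps/2\le1/8$. Hence $|h|\le4\sqrt\eps$ on $[s,s+T_0]$.
\end{proof}

Along with \eqref{EQ} we consider, for $h_0\in H$ and $v\in L^2([0,T],H)$, the perturbed equation
\begin{equation}\label{PERT}
x(t)=\varphi(t)+e^{-tA}h_0+\int_0^te^{-(t-s)A}\big(b(s,x(s))+v(s)\big)\d s+Z_t(\omega),\qquad t\in[0,T].
\end{equation}

\begin{thm}\label{DAVIE}
Let $A\ge0$ be self-adjoint, let $\varphi\in\ca C([0,T],E)$, and let $b\colon[0,T]\times E\to H$ be bounded and Borel.
\begin{itemize}
\item[(i)] For almost every $\omega$, equation \eqref{EQ} has exactly one solution $X(\omega)\in\ca C([0,T],E)$. The process $X$ is adapted to the completed filtration of $B$.
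\item[(ii)] For almost every $\omega$, equation \eqref{PERT} has a solution for all $h_0$ and $v$.
\item[(iii)] There are $C,\gamma>0$, depending only on $T$ and $\|b\|_\infty$, such that the following holds for every $\eps\in\,]0,1]$. On an event of probability at least $1-C\eps^\gamma$, every solution $x$ of \eqref{PERT}, for any $h_0$ and $v$ with $|h_0|\le\eps$ and $\|v\|_{L^2}\le\eps$, satisfies
\[ \sup_{t\in[0,T]}|x(t)-X_t|_H\le C\eps^\gamma . \]
\end{itemize}
\end{thm}

\begin{proof}
Replacing $b$ by $b(t,\varphi(t)+\cdot)$, we may assume $\varphi=0$. By Brownian scaling, which multiplies $A$ by a constant, we may assume $\|b\|_\infty\le1$. On $\ca C:=\ca C([0,T],E)$ define the Borel map
\[ \Theta(x)(t):=x(t)-\int_0^te^{-(t-s)A}b(s,x(s))\d s . \]
Equation \eqref{EQ} then reads $\Theta(x)=Z(\omega)$.

\step1{Iteration of Proposition \ref{SHORT}.}
Extend $b$ and $v$ by zero after time $T$, and let $n:=\lceil T/T_0\rceil$. Put $\eta_0:=\eps$ and $\eta_{i+1}:=8\sqrt{\eta_i}$. This sequence increases, and $\eta_n\le\eta(\eps):=64\,\eps^{2^{-n}}$. For $i<n$ we apply Proposition \ref{SHORT} on $[iT_0,(i+1)T_0]$ with $\eta_i$ in place of $\eps$.

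The variables $M_{J,r}$ are universally measurable functions of $Z|_{[0,T]}$. We thus obtain a Borel set $\ca G_\eps\subseteq\ca C$ with $\P[Z\notin\ca G_\eps]\le nC_0\eta(\eps)$ and the following property. If $x\in\ca G_\eps$, $x'\in\ca C$ and
\[ \Theta(x')(t)-\Theta(x)(t)=e^{-tA}h_0+\int_0^te^{-(t-s)A}v(s)\d s \]
with $|h_0|\le\eps$ and $\|v\|_{L^2}\le\eps$, then
\begin{equation}\label{CLOSE}
\sup_{t\in[0,T]}|x'(t)-x(t)|_H\le\eta(\eps).
\end{equation}
Indeed, $h=x'-x$ is a continuous path in $H$ that solves \eqref{DIFF} with $x$ in place of $Z$.

The Borel set $\ca G:=\limsup_m\ca G_{1/m}$ satisfies $\P[Z\in\ca G]=1$. By \eqref{CLOSE}, if $x\in\ca G$, $x'\in\ca C$ and $\Theta(x')=\Theta(x)$, then $x'=x$. Thus every $z\in\Theta(\ca G)$ has exactly one preimage in $\ca C$. By the Lusin--Souslin theorem, $\Theta$ maps Borel subsets of $\ca G$ to Borel sets, and $\Theta^{-1}$ is Borel on $\Theta(\ca G)$.

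\step2{Change of measure.}
Let $\Q$ be the measure whose density with respect to $\P$ is
\[ \ca E:=\exp\Big(\int_0^T\la b(s,Z_s),\mathrm dB_s\ra-\frac12\int_0^T|b(s,Z_s)|^2\d s\Big). \]
Then $\E\ca E^2\le e^T$. By Girsanov's theorem, $B-\int_0^\cdot b(s,Z_s)\d s$ is a cylindrical Brownian motion under $\Q$, and its Ornstein--Uhlenbeck process is $\Theta(Z)$. Hence every Borel set $\ca G'\subseteq\ca G$ satisfies
\[ \P[Z\notin\Theta(\ca G')]=\Q[\Theta(Z)\notin\Theta(\ca G')]\le\Q[Z\notin\ca G']\le e^{T/2}\,\P[Z\notin\ca G']^{1/2} . \]
The choice $\ca G'=\ca G$ shows that $X:=\Theta^{-1}(Z)$ is almost surely defined and is the only solution of \eqref{EQ}. The same argument on $[0,t]$ shows that $X|_{[0,t]}$ is almost surely equal to a Borel function of $Z|_{[0,t]}$. This proves (i). The choice $\ca G'=\ca G\cap\ca G_\eps$, together with \eqref{CLOSE}, proves (iii) with $\gamma=2^{-n-1}$.

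\step3{Existence for all perturbations.}
Fix $\omega$ for which Corollary \ref{COMPACT} holds with the family \eqref{CM}. Given $h_0$ and $v$, consider on $L^2([0,T],H)$ the map
\[ w\longmapsto b\big(\cdot\,,Z(\omega)+\sqrt{1+T}\,\Gamma(h_0,v+w)\big). \]
It sends the closed ball of radius $\sqrt T$ into itself. By Corollary \ref{COMPACT} it is continuous, and the image of the ball is compact. Schauder's theorem gives a fixed point $w$. The path $x=Z(\omega)+\sqrt{1+T}\,\Gamma(h_0,v+w)$ then solves \eqref{PERT}.
\end{proof}

Theorem \ref{DAVIE} contains the setting of \cite{Wre17} without any condition on the components of the drift, since a Borel drift on $H$ can be extended by zero to $E$. With $H=L^2(\R^d)$, $A=-\Delta$ and the Hermite basis, it covers the stochastic heat equation with space-time white noise in every dimension, for bounded Borel drifts from the tempered distributions to $L^2(\R^d)$. We finish with two consequences of the case $A=0$. Without noise, even existence can fail there for continuous drifts \cite{God75}.

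\begin{cor}\label{WIENER}
Let $(\ca X,H,\mu)$ be an abstract Wiener space, let $W$ be the associated Brownian motion in the separable Banach space $\ca X$, and let $x_0\in\ca X$. If $b\colon[0,T]\times\ca X\to H$ is bounded and Borel, then for almost every $\omega$ the equation
\[ x(t)=x_0+\int_0^tb(s,x(s))\d s+W_t(\omega),\qquad t\in[0,T], \]
has exactly one solution in $\ca C([0,T],\ca X)$. If $b$ is Borel and $|b|_H$ is only locally bounded, then for almost every $\omega$ it has at most one.
\end{cor}

\begin{proof}
Choose functionals $l_n\in\ca X^*$ that separate the points of $\ca X$ and whose restrictions to $H$ form an orthonormal basis. The map $\iota:=(l_n)\colon\ca X\to E$ is continuous and injective, hence a Borel isomorphism onto a Borel set. It identifies $H$ with $\ell^2$ and $W$ with a cylindrical Brownian motion. Extend $b$ by zero outside $\iota(\ca X)$, and apply Theorem \ref{DAVIE}(i) with $A=0$ and $\varphi=\iota(x_0)$. Every solution in $E$ differs from $\iota(x_0+W)$ by a continuous path in $H$, so it comes from a solution in $\ca X$.

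For the last assertion, apply the first one to the drifts $b\,\mathbf 1_{\{|b|\le m\}}$, $m\in\N$. The graphs of two solutions are compact, so both solve the truncated equation when $m$ is large.
\end{proof}

The second consequence concerns infinite systems of Brownian particles interacting through their ranks. For a sequence $x$ with $x_n\to+\infty$, let $\operatorname{rk}_n(x)$ be the rank of $x_n$ in increasing order, with ties broken by the index.

\begin{cor}
Let $(a_k)\in\ell^2$, and let $x_n(0)/\sqrt{\log n}\to+\infty$. For almost every $\omega$, the system
\[ x_n(t)=x_n(0)+\int_0^ta_{\operatorname{rk}_n(x(s))}\d s+B^n_t(\omega),\qquad n\in\N,\ t\in[0,T], \]
has exactly one solution in $\ca C([0,T],E)$ such that $x_n(t)\to+\infty$ for every $t$.
\end{cor}

\begin{proof}
Define $b(x):=(a_{\operatorname{rk}_n(x)})_n$ if $x_n\to+\infty$, and $b(x):=0$ otherwise. This drift is Borel and bounded in $\ell^2$, so Theorem \ref{DAVIE}(i) applies with $A=0$. Almost surely $\sup_{t\le T}|B^n_t|=O(\sqrt{\log n})$. Hence the solution satisfies $x_n(t)\to+\infty$ for every $t$.
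\end{proof}

The choice $a=(1,0,0,\dots)$ is the infinite Atlas model of \cite{PP08}, in which every component of the drift has supremum norm one.

\begin{thebibliography}{ABGS25}\small

\bibitem[ABGS25]{ABGS25} L.~Anzeletti, O.~Butkovsky, M.~Gerencs\'er, A.~Shaposhnikov. \emph{Uniqueness for stochastic differential equations in Hilbert spaces with irregular drift}. arXiv:2512.25003.

\bibitem[ABOS25]{ABOS25} D.~Addona, D.~Bignamini, C.~Orrieri, L.~Scarpa. \emph{Pathwise uniqueness by noise for singular stochastic PDEs}. arXiv:2512.17736.

\bibitem[ALL23]{ALL23} L.~Anzeletti, K.~L\^e, C.~Ling. \emph{Path-by-path uniqueness for stochastic differential equations under Krylov--R\"ockner condition}. arXiv:2304.06802.

\bibitem[Ber74]{Ber74} P.~Bergmans. \emph{A simple converse for broadcast channels with additive white Gaussian noise}. IEEE Trans. Inform. Theory \textbf{20}, pp.~279--280, 1974.

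\bibitem[BLM26]{BLM26} O.~Butkovsky, K.~L\^e, T.~Matsuda. \emph{Strong well-posedness and path-by-path uniqueness for fractional SDEs with integrable drifts}. arXiv:2611.16344.

\bibitem[BM19]{BM19} O.~Butkovsky, L.~Mytnik. \emph{Regularization by noise and flows of solutions for a stochastic heat equation}. Ann. Probab. \textbf{47}, pp.~165--212, 2019.

\bibitem[Bor82]{Bor82} C.~Borell. \emph{Positivity improving operators and hypercontractivity}. Math. Z. \textbf{180}, pp.~225--234, 1982.

\bibitem[BS78]{BS78} D.~P.~Bertsekas, S.~E.~Shreve. \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

\bibitem[Cat07]{Cat07} O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes Monogr. Ser. \textbf{56}, 2007.

\bibitem[CDP15]{CDP15} W.-K.~Chen, N.~Dafnis, G.~Paouris. \emph{Improved H\"older and reverse H\"older inequalities for Gaussian random vectors}. Adv. Math. \textbf{280}, pp.~643--689, 2015.

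\bibitem[CG16]{CG16} R.~Catellier, M.~Gubinelli. \emph{Averaging along irregular curves and regularisation of ODEs}. Stoch. Proc. Appl. \textbf{126}, pp.~2323--2366, 2016.

\bibitem[Dav07]{Dav07} A.~M.~Davie. \emph{Uniqueness of solutions of stochastic differential equations}. Int. Math. Res. Not., Art. ID rnm124, 2007.

\bibitem[DFPR13]{DFPR13} G.~Da Prato, F.~Flandoli, E.~Priola, M.~R\"ockner. \emph{Strong uniqueness for stochastic evolution equations in Hilbert spaces perturbed by a bounded measurable drift}. Ann. Probab. \textbf{41}, pp.~3306--3344, 2013.

\bibitem[God75]{God75} A.~N.~Godunov. \emph{Peano's theorem in Banach spaces}. Funct. Anal. Appl. \textbf{9}, pp.~53--55, 1975.

\bibitem[KLS82]{KLS82} A.~Klein, L.~J.~Landau, D.~S.~Shucker. \emph{Decoupling inequalities for stationary Gaussian processes}. Ann. Probab. \textbf{10}, pp.~702--708, 1982.

\bibitem[Le22]{Le22} K.~L\^e. \emph{Quantitative John--Nirenberg inequality for stochastic processes of bounded mean oscillation}. arXiv:2210.15736.

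\bibitem[Lie90]{Lie90} E.~H.~Lieb. \emph{Gaussian kernels have only Gaussian maximizers}. Invent. Math. \textbf{102}, pp.~179--208, 1990.

\bibitem[Pis12]{Pis12} G.~Pisier. \emph{Grothendieck's theorem, past and present}. Bull. Amer. Math. Soc. \textbf{49}, pp.~237--323, 2012.

\bibitem[PP08]{PP08} S.~Pal, J.~Pitman. \emph{One-dimensional Brownian particle systems with rank-dependent drifts}. Ann. Appl. Probab. \textbf{18}, pp.~2179--2207, 2008.

\bibitem[Sha16]{Sha16} A.~Shaposhnikov. \emph{Some remarks on Davie's uniqueness theorem}. Proc. Edinb. Math. Soc. \textbf{59}, pp.~1019--1035, 2016. Correction: arXiv:1703.06598.

\bibitem[SW20]{SW20} A.~Shaposhnikov, L.~Wresch. \emph{Pathwise vs. path-by-path uniqueness}. arXiv:2001.02869.

\bibitem[UZ00]{UZ00} A.~S.~\"Ust\"unel, M.~Zakai. \emph{Transformation of Measure on Wiener Space}. Springer, 2000.

\bibitem[Wre16]{Wre16} L.~Wresch. \emph{An exponential estimate for Hilbert space-valued Ornstein--Uhlenbeck processes}. arXiv:1612.07745.

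\bibitem[Wre17]{Wre17} L.~Wresch. \emph{Path-by-path uniqueness of infinite-dimensional stochastic differential equations}. arXiv:1706.07720.

\end{thebibliography}
\end{document}
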